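# The Price of Finite Width in Linear Convolutional Networks: Tight Bounds and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the inductive bias of a two-layer linear convolutional network on images depends on its width. With infinitely many hidden channels, weight decay induces a norm on predictors that is given by a semidefinite program. We show that with $R$ input channels and $C\ge R$ hidden channels, the induced regularizer exceeds this norm by a factor of at most $1+O(R/C)$, for every kernel size and image size. The rate is optimal once the kernel side is a sufficiently large constant multiple of $C/R$. The same rate governs the maximum margin, and approximating that margin within $1+cR/C$ is NP-hard for a universal constant $c>0$. This settles, up to constants, the quantitative form of the channel-invariance question of Jagadeesan, Razenshteyn and Gunasekar for images. The bound at the smallest width $C=R$ rests on an approximate multivariate matrix Fejér–Riesz theorem that increases neither the degree nor the matrix size.

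## 1 Introduction

The Euclidean norm of the weights controls neural networks explicitly through weight decay, and implicitly through the margin-seeking behavior of gradient descent (Lyu & Li, 2020). Its effect on predictors is described by the *induced regularizer*, the least squared weight norm needed to represent a given function. For two-layer linear convolutional networks of unlimited width, this regularizer is convex and efficiently computable. At finite width it involves a rank constraint, so the convex description is useful only if that constraint is cheap.

Jagadeesan et al. (2022) proved that the constraint is free for one-dimensional signals with one input channel. They conjectured that it is free whenever the width $C$ is at least the number $R$ of input channels. They also remarked that their results extend to two dimensions, and they tested this invariance on MNIST and CIFAR-10.

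Their proof factors a univariate polynomial, a step that is known to fail in two variables. This failure does not tell us whether width matters for learning, since the loss might be negligible or might grow with the kernel size. We find its order of magnitude, summarized in Table 1.

| Quantity | Regime | Result | Reference |
|---|---|---|---|
| Relative loss in weight norm or margin | $C\ge R$ | $O(R/C)$ | Theorem 3.1(a) |
| | $R\le C\le RK/28$ | $\Omega(R/C)$ | Theorem 3.1(b) |
| | $C\ge RK$ | $0$ | Classical, Remark 2.2 |
| Approximating the width-$C$ margin | $C\ge4R$ | $1+O(R/C)$ in randomized polynomial time | Section 4 |
| | $C\ge2R$ | $1+cR/C$ is NP-hard | Theorem 4.1 |

*Table 1: Worst-case results for $K\times K$ kernels. Loss is measured against infinite width. The lower bound assumes image side at least $15K\lceil\sqrt R\rceil$.*

### 1.1 Main contributions

- We prove that the worst-case price of finite width is $\Theta(R/C)$ in every spatial dimension $d\ge2$ (Theorem 3.1, Corollary 3.2). Thus $\Theta(R/\varepsilon)$ channels are necessary and sufficient to come within $1+\varepsilon$ of infinite width, uniformly in the kernel size.

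- We show that any filter bank is dominated, at every frequency, by a bank with only $R$ channels, the same kernel size and comparable norm (Theorem 3.4). The constant depends only on $d$.

- We prove that maximizing the margin of these networks is NP-hard, even at widths where they represent every linear predictor (Theorem 4.1). Rounding the semidefinite program gives the optimal approximation error up to a constant factor.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$. For an array, $\|\cdot\|$ is the Euclidean norm of its entries. For a matrix, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms, and $\operatorname{Re}T=(T+T^*)/2$.

Integrals over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ use the uniform probability measure. For $z\in\mathbb T$, $|z|$ is its distance to $0$. For a matrix function $F$ on $\mathbb T^d$, let $F[s]=\int F(\theta)e^{-\mathrm is\cdot\theta}d\theta$ and $\|F\|_2^2=\int\|F\|^2$.

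An input is a map $X:\mathbb Z_D^d\to\mathbb R^R$. Let $K\le D$ and $\Omega=\{0,\dots,K-1\}^d$. A network of width $C$ consists of a *filter bank* $U=(U_k)_{k\in\Omega}$ with $U_k\in\mathbb R^{R\times C}$, and a *readout* $V:\mathbb Z_D^d\to\mathbb R^C$. Filters are zero outside $\Omega$. Define
$$(U\star X)(y)=\sum_kU_k^\top X(y+k),\qquad (U*V)(x)=\sum_kU_kV(x-k).$$
The network outputs $\langle V,U\star X\rangle=\langle U*V,X\rangle$.

## 2 Background: Exact Width Invariance and Its Limits

The induced regularizer is
$$\mathcal R_C(W)=\min_{U*V=W}\big(\|U\|^2+\|V\|^2\big)=2\min_{U*V=W}\|U\|\|V\|.$$
It is positively homogeneous and nonincreasing in $C$. Its sublevel sets are compact, so it is lower semicontinuous. It is finite for $C\ge R$, since we may take $U_0=I_R$ and $V=W$. For $C<R$ and large $D$, the network has too few parameters to represent every $W$.

An orthogonal change of channels leaves at most $RK^d$ nonzero filters. Hence $\mathcal R_\infty=\inf_C\mathcal R_C$ is attained. It is the value of a semidefinite program (SDP) in the Gram matrix of $(U,V)$.

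**Theorem 2.1** (Jagadeesan et al., 2022). *Let $d=1$. Then $\mathcal R_C=\mathcal R_\infty$ if $R=1$ or $C\ge RK$.*

To see where polynomial factorization enters, we eliminate the readout, as in variational formulas for the nuclear norm (Argyriou et al., 2008). Let
$$\hat U(\theta)=\sum_kU_ke^{\mathrm ik\cdot\theta},\qquad H_U=\hat U\hat U^*,\qquad\text{so that}\quad H_U[s]=\sum_kU_{k+s}U_k^\top .$$
Let $\hat V,\hat W$ be unitary discrete Fourier transforms with the same sign convention. The constraint $U*V=W$ says that $\hat U\hat V=\hat W$ at each of the $D^d$ discrete frequencies. Its least-norm solution is conjugate symmetric, so it gives a real readout. Therefore
$$\mathcal R_C(W)=2\min_U\|U\|\sqrt{Q(H_U,W)},\qquad Q(H,W)=\sum_\theta\hat W(\theta)^*H(\theta)^\dagger\hat W(\theta),\tag{1}$$
where a summand is $+\infty$ if $\hat W(\theta)$ is outside the range of $H(\theta)$. Each summand equals $\sup_z(2\operatorname{Re}z^*\hat W-z^*Hz)$. In particular, $Q$ decreases when $H$ increases in the semidefinite order.

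**Remark 2.2.** The matrix Fejér–Riesz theorem (Rosenblum, 1968), applied in one variable, gives $\mathcal R_C=\mathcal R_\infty$ for $C\ge RK^{d-1}$. To see this directly, take an optimal network of width $RK^d$ that minimizes $\sum_kk_1\|U_k\|^2$. Rotate the channels so that all but $RK^{d-1}$ filters vanish on $k_1=0$. If one of these vanishing filters were nonzero elsewhere, shifting it and its readout in opposite directions would decrease the sum.

Below this threshold, we study
$$\mathrm{gap}_C=\sup_{W\ne0}\frac{\mathcal R_C(W)}{\mathcal R_\infty(W)}-1.$$
Comparing both regularizers with the nuclear norm of $W$ bounds their ratio by $K^{d/2}$ when $C\ge R$. This leaves two questions.

**Question 1.** For $d\ge2$, is $\mathrm{gap}_C$ bounded independently of $K$ and $R$? How fast does it decay with $C$?

**Question 2.** When the SDP is inexact, how accurately can we train a network of width $C$ in polynomial time?

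## 3 Tight Bounds on the Price of Width

We answer Question 1 in Section 3.1. Sections 3.2 and 3.3 describe the two sides of the proof.

### 3.1 The optimal rate

**Theorem 3.1.** *There are a universal constant $c>0$ and constants $a_d<\infty$ such that the following hold for all $C\ge R$.*

*(a) For all $K\le D$, $\mathrm{gap}_C\le a_dR/C$. If $C\ge4R$, then $\mathrm{gap}_C\le2R/C$ in every dimension.*

*(b) If $d\ge2$, $K\ge28C/R$ and $D\ge15K\lceil\sqrt R\rceil$, then $\mathrm{gap}_C\ge cR/C$.*

For $d=2$, Remark 2.2 shows that the condition on $K$ is necessary up to its constant.

For a linearly separable dataset $\mathcal S=\{(X_i,y_i)\}$ with $y_i\in\{\pm1\}$, let $\gamma_C(\mathcal S)$ be the largest value of $\min_iy_i\langle U*V,X_i\rangle$ subject to $\|U\|^2+\|V\|^2\le1$. By homogeneity,
$$\frac1{\gamma_C(\mathcal S)}=\min_{W\in\mathcal F(\mathcal S)}\mathcal R_C(W),\qquad\mathcal F(\mathcal S)=\{W:y_i\langle W,X_i\rangle\ge1\text{ for all }i\}.\tag{2}$$

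**Corollary 3.2.** *For $C\ge R$, we have $\sup_{\mathcal S}\gamma_\infty(\mathcal S)/\gamma_C(\mathcal S)=1+\mathrm{gap}_C$. Hence both bounds of Theorem 3.1 hold for margins.*

The proof is in Appendix C.

### 3.2 Compressing a filter bank

When $C$ is well above $R$, random combinations of the filters suffice.

**Proposition 3.3.** *If $C\ge R+2$, then $\mathcal R_C\le\sqrt{C/(C-R-1)}\;\mathcal R_\infty$.*

This argument breaks down at $C=R$, because the inverse of a square Gaussian matrix has infinite second moment. There we use a deterministic construction.

**Theorem 3.4** (Approximate matrix Fejér–Riesz theorem). *For each $d$ there is a constant $\alpha_d$ with the following property. For all $K,R$ and every real filter bank $U$ of any width, there is a real bank $A$ of width $R$ on the same $\Omega$ such that*
$$H_A(\theta)\succeq H_U(\theta)\quad\text{for all }\theta\in\mathbb T^d,\qquad\|A\|\le\alpha_d\|U\|.$$

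By (1), this gives $\mathcal R_R\le\alpha_d\mathcal R_\infty$, which covers $R\le C<4R$. For $C\ge4R$, use Proposition 3.3 and $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$. This proves Theorem 3.1(a).

The natural approach to Theorem 3.4 is to smooth a square root of $H_U$ into a polynomial. A semidefinite lower bound on the smoothed root is not enough, because squaring is not operator monotone. We instead construct a majorant of the root whose *fourth* power varies slowly, and apply the following inequality.

**Lemma 3.5.** *If $P,P'\succ0$ and $\kappa^{-2}P\preceq P'\preceq\kappa^2P$ for some $\kappa\ge1$, then*
$$\operatorname{Re}\big(P^{-1/4}P'^{\,1/4}\big)\succeq(3-2\kappa)I.$$

Appendix A proves all three statements.

### 3.3 Predictors that need many channels

Let $d=2$. We force nearly optimal filters to concentrate on the boundary of the kernel. For such filters, the autocorrelation reveals the inner products between two perpendicular sides, and the width limits the rank of this array.

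Put $n=K-1$, fix an integer $m\ge1$ with $2m<n$, and assume $D\ge15K\lceil\sqrt R\rceil$. Let $\rho=\max\{1,\lfloor R/2\rfloor\}$, so that $\rho\ge R/3$. For $q\in[\rho]$, put $q'=q+\rho$ if $R\ge2$, and $q'=1$ if $R=1$. We write $\delta_x$ for the unit impulse at $x$.

**The certificate.** Give every input channel the pattern $\delta_0$. Give it also the patterns $\delta_0-\delta_s$ for the following shifts:

- If $R\ge2$, use $s=(n,0)$ in channels $r\le\rho$, and $s=(0,n)$ in channels $r>\rho$.
- If $R=1$, use all four of $(n,0),(0,n),(n,n),(n,-n)$.

There are at most $5R$ patterns. Translate them to distinct anchors in $\mathbb Z_D^2$ at pairwise cyclic $\ell_\infty$ distance at least $5K$, which the assumption on $D$ permits. Let $G:\mathbb Z_D^2\to\mathbb R^R$ be their sum, each in its own channel.

**The predictors.** Given nonzero $w\in[0,1]^{\rho\times m}$, let $U^\circ$ have one filter for each $(q,j)\in[\rho]\times[m]$, namely
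$$\sqrt{w_{qj}}\,\Big[e_q\big(\delta_{(0,j)}-\delta_{(n,j)}\big)+e_{q'}\big(\delta_{(j,0)}-\delta_{(j,n)}\big)\Big].$$
Set $W_w=U^\circ*(U^\circ\star G)$, which depends linearly on $w$. Let $\tau_l(w)$ be the sum of all but the $l$ largest entries of $w$.

**Proposition 3.6.** *If $w$ has at most $C$ nonzero entries, then $\mathcal R_C(W_w)=\mathcal R_\infty(W_w)$. In general,*
$$\frac{\mathcal R_C(W_w)}{\mathcal R_\infty(W_w)}\ge1+\frac1{2\cdot10^5\,m}\left(\frac{\tau_{2C}(w)}{\rho m}\right)^2.$$

To obtain Theorem 3.1(b) for $d=2$, take $w\equiv1$ and $m=\lceil4C/\rho\rceil\le13C/R$. Then $K\ge28C/R\ge2m+2$ and $\tau_{2C}(w)\ge\rho m/2$. Appendix B proves the proposition and extends the bound to $d>2$.

## 4 Optimal Approximation Ratio for Training

Proposition 3.3 yields an algorithm for $C\ge4R$. Solve the SDP for $\gamma_\infty$, combine its filters at random, and refit the readout by least squares to represent the same predictor. By Markov's inequality, one trial has cost at most $1+R/C$ times its mean with probability at least $R/(2C)$. Up to numerical accuracy, repeated trials therefore give margin at least $\gamma_\infty/(1+4R/C)$ in randomized polynomial time.

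The next theorem shows that this error has the optimal order, even when we compare with $\gamma_C$ instead of $\gamma_\infty$.

**Theorem 4.1.** *There is a universal $c>0$ such that, for $d=2$, the following problem is NP-hard: given $R,C,K$ and a rational separable dataset $\mathcal S$, approximate $\gamma_C(\mathcal S)$ within a factor $1+cR/C$. Hardness holds when $R$ is any fixed positive integer. It also holds when $C/R$ is any fixed integer at least $2$.*

These networks can represent every linear predictor, so the difficulty comes from the weight norm. The proof in Appendix C encodes fractional labelings of a constraint graph as vectors $w$. Proposition 3.6 then penalizes labelings that are spread over many labels.

## 5 Related Work

**Induced regularizers.** Gunasekar et al. (2018) identified the Fourier $\ell_1$ norm for full-size kernels. Yun et al. (2021) and Dai et al. (2021) study broader classes of linear architectures, and Ergen & Pilanci (2021) give convex formulations of sufficiently wide convolutional networks. The closest work is Jagadeesan et al. (2022), from which we take the model, the SDP and the invariance question. Their normalization multiplies every $\mathcal R_C$ by a common constant. Theorem 3.1 shows that their single-channel theorem extends to images only approximately.

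**Polynomial factorization.** In two variables, a single stable Fejér–Riesz factor exists only under additional conditions (Geronimo & Woerdeman, 2004). Strictly positive polynomials are sums of Hermitian squares if the degree may increase (Dritschel, 2004). Scheiderer (2017) and Blekherman et al. (2022) bound the number of squares in exact representations. Their lower bounds impose zeros that confine the summands to a subspace, and our construction uses the same principle. We additionally need a spectral gap around that subspace and a stability estimate of the correct order.

**Rank reduction.** Gaussian rounding of semidefinite programs is standard (So et al., 2008). Briët et al. (2010) obtain a $1-\Theta(1/C)$ ratio for the rank-$C$ positive semidefinite Grothendieck problem. Proposition 3.3 applies this technique to the inverse moments in (1). The main new steps here are Theorem 3.4 and Proposition 3.6.

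## 6 Conclusion and Future Works

For linear convolutional networks on images, the infinite-width model has worst-case relative error $\Theta(R/C)$. The same quantity is the approximation threshold for margin maximization.

Our upper and lower constants are far apart. We have not determined the order of the gap for $RK/28<C<RK^{d-1}$, and the hardness result lets $C$ grow with the input. Our statements concern optimal networks, so it is also natural to ask when gradient descent attains this rate.

## A Proof for the Upper Bounds

### A.1 Gaussian rounding

*Proof of Proposition 3.3.* Let $U$ attain $\mathcal R_\infty(W)$ in (1). Put $A_k=U_k\Gamma/\sqrt C$, where $\Gamma$ has $C$ columns and independent real standard Gaussian entries. Then $\mathbb E\|A\|^2=\|U\|^2$.

Fix a frequency at which $\hat U\neq0$; at the others, $\hat W=0$. Factor $\hat U=BO$, where $B$ is injective and $O$ has $r\le R$ orthonormal rows. By Takagi's factorization, we can choose $O$ so that $OO^\top$ is real and diagonal. Together with $OO^*=I$, this makes the real and imaginary parts of all rows of $O$ mutually orthogonal. Thus $\Xi=O\Gamma$ has independent rows
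$$\xi_j=a_jx_j+\mathrm ib_jy_j,\qquad a_j^2+b_j^2=1,$$
where $x_j,y_j$ are independent standard Gaussian vectors in $\mathbb R^C$.

Let $\nu=C-R+1\ge3$. Conditional on the other rows, choose an orthogonal projection $\Pi$ of rank $\nu$ that annihilates them. The quadratic form $\|\Pi\xi_j\|^2$ in $(x_j,y_j)$ has trace $\nu$ and eigenvalues $\mu_l\in[0,1]$. For independent standard Gaussians $g_l$, the function $\mu\mapsto\mathbb E(\sum_l\mu_lg_l^2)^{-1}$ is convex. The extreme points of the admissible set of $\mu$ are zero-one vectors with $\nu$ ones. Hence
$$\mathbb E\|\Pi\xi_j\|^{-2}\le\mathbb E(\chi_\nu^2)^{-1}=\frac1{\nu-2}.$$

In particular, $\Xi$ has full row rank almost surely. The $j$th diagonal entry of $(\Xi\Xi^*)^{-1}$ is the inverse squared distance from $\xi_j$ to the span of the other rows, so its mean is at most $1/(\nu-2)$. The off-diagonal means vanish because each row is symmetric under a change of sign.

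Write $\hat W=Bz$. This frequency contributes $\|z\|^2$ to $Q(H_U,W)$ and $Cz^*(\Xi\Xi^*)^{-1}z$ to $Q(H_A,W)$. Summing over frequencies gives
$$\mathbb E\,Q(H_A,W)\le\frac C{C-R-1}Q(H_U,W).$$
The claim follows from (1) and Cauchy–Schwarz applied to $\mathbb E\big[\|A\|\sqrt{Q(H_A,W)}\big]$. ∎

### A.2 The fourth-root inequality

*Proof of Lemma 3.5.* The function $f(\zeta)=P^{-\zeta}P'^{\,\zeta}$ is entire and bounded on the strip $|\operatorname{Re}\zeta|\le1/2$. Imaginary powers of positive definite matrices are unitary. So on the two boundary lines, its operator norm equals $\|P^{-1/2}P'^{\,1/2}\|_{\rm op}$ or $\|P^{1/2}P'^{\,-1/2}\|_{\rm op}$. Both are at most $\kappa$. By the three-lines theorem, $\|f\|_{\rm op}\le\kappa$ throughout the strip.

For a unit vector $v$, the function $h(\zeta)=\kappa-\operatorname{Re}v^*f(\zeta)v$ is therefore nonnegative and harmonic on the disc $|\zeta|<1/2$. Harnack's inequality gives $h(1/4)\le3h(0)=3(\kappa-1)$. Rearranging proves the lemma. ∎

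### A.3 Compression to the smallest width

*Proof of Theorem 3.4.* Assume $U\ne0$. Let $\theta_j$ range over the $(2K)^d$ points of the grid $(\pi/K)\mathbb Z^d$ in $\mathbb T^d$, and put $H_j=H_U(\theta_j)$. Discrete Parseval gives $\sum_j\operatorname{Tr}H_j=(2K)^d\|U\|^2$. Choose $\epsilon>0$ with $R\sqrt\epsilon\le\|U\|^2$, and define
$$\kappa(z)=\prod_{l=1}^d\Big(1+\frac{K|z_l|}{100d}\Big)^{3/2},\qquad M(\theta)=\epsilon I+\sum_j\frac{H_j^2}{\kappa(\theta-\theta_j)^2},\qquad S=M^{1/4}.$$
The function $\kappa\ge1$ is even and satisfies $\kappa(z+z')\le\kappa(z)\kappa(z')$. Therefore
$$\kappa(z)^{-2}M(\theta)\preceq M(\theta-z)\preceq\kappa(z)^2M(\theta).\tag{3}$$
Since $U$ is real and the grid is symmetric, we also have $S(-\theta)=\overline{S(\theta)}$.

**Step 1: a multiple of $S^2$ dominates $H_U$.** Let $\phi_l(z)=l^{-1}\sum_{k=0}^{l-1}e^{\mathrm ikz}$, so that $|\phi_l(z)|\le\min\{1,\pi/(l|z|)\}$. Suppose a univariate $f$ has frequencies in $\{0,\dots,K-1\}$. Then $y\mapsto f(y)\phi_K(y-\theta)$ has frequencies in $\{0,\dots,2K-2\}$, so it equals its interpolant on the grid, with kernel $\phi_{2K}$. Evaluating at $y=\theta$ and repeating in each variable gives
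$$\hat U(\theta)=\sum_j\psi(\theta-\theta_j)\hat U(\theta_j),\qquad\psi(z)=\prod_l\phi_K(-z_l)\phi_{2K}(z_l).$$
Moreover, $|\psi(z)|\le\prod_l(1+\pi)^2(1+K|z_l|)^{-2}$.

The square root is operator monotone, so $S(\theta)^2\succeq H_j/\kappa(\theta-\theta_j)$. Equivalently, $\|S(\theta)^{-1}\hat U(\theta_j)\|_{\rm op}\le\kappa(\theta-\theta_j)^{1/2}$. It follows that
$$\|S(\theta)^{-1}\hat U(\theta)\|_{\rm op}\le\sum_j|\psi(\theta-\theta_j)|\,\kappa(\theta-\theta_j)^{1/2}\le b^d,$$
where $b=2(1+\pi)^2\sum_{l\ge0}(1+\pi l)^{-5/4}<\infty$. Thus $H_U\preceq b^{2d}S^2$.

**Step 2: $S$ has small norm.** For $P_j\succeq0$, we have $\operatorname{Tr}(\sum_jP_j)^{1/2}\le\sum_j\operatorname{Tr}P_j^{1/2}$. This is the triangle inequality for the nuclear norm of the block row with blocks $P_j^{1/2}$. Since $\int\kappa^{-1}\le(200d/(\pi K))^d$,
$$\|S\|_2^2=\int\operatorname{Tr}M^{1/2}\le R\sqrt\epsilon+\sum_j\operatorname{Tr}H_j\int\kappa^{-1}\le\big(1+(400d/\pi)^d\big)\|U\|^2.$$

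**Step 3: smoothing $S$.** Put $\ell=\lfloor(K-1)/2\rfloor$. The Fejér–Korovkin kernel
$$F_1(z)\propto\Big|\sum_{k=0}^\ell\sin\frac{(k+1)\pi}{\ell+2}\,e^{\mathrm ikz}\Big|^2,\qquad\int F_1=1,$$
is even, nonnegative and of degree $\ell$. It satisfies $\int F_1(z)\cos z\,dz=\cos(\pi/(\ell+2))$. Using $|z|^2\le\frac{\pi^2}2(1-\cos z)$, we get $\int|z|^2F_1\le\pi^4/K^2$. For $F(z)=\prod_lF_1(z_l)$, the inequalities of Jensen and Minkowski give
$$\int F\kappa\le\Big(1+\frac{\pi^2}{100d}\Big)^{3d/2}\le\frac54.$$

Let $T(\theta)=\int F(z)S(\theta-z)\,dz$. This is an $R\times R$ trigonometric polynomial with frequencies in $\{-\ell,\dots,\ell\}^d$. Its coefficients are real, and $\|T\|_2\le\|S\|_2$. By (3) and Lemma 3.5,
$$\operatorname{Re}(S^{-1}T)\succeq\Big(3-2\int F\kappa\Big)I\succeq\tfrac12I.$$
Every singular value of $S^{-1}T$ is thus at least $1/2$, and $TT^*\succeq S^2/4$.

Finally, set $\hat A(\theta)=2b^de^{\mathrm i\ell(\theta_1+\dots+\theta_d)}T(\theta)$, whose frequencies lie in $\Omega$. Step 1 gives $H_A\succeq H_U$, and Step 2 bounds $\|A\|$. ∎

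## B Proof for the Lower Bound

### B.1 An identity for the excess cost

Let $\Lambda$ be the $K\times K$ matrix that is the identity on indices $1,\dots,n-1$ and the all-ones block on $\{0,n\}$. Its eigenvalues are $0,1,2$, and its kernel is spanned by $\delta_0-\delta_n$. Define an operator $L$ on filter banks that acts separately on each scalar filter $u\in\mathbb R^\Omega$:

- If $R\ge2$, it acts as $\Lambda\otimes I$ in input channels $r\le\rho$, and as $I\otimes\Lambda$ in the others. Put $\lambda=4$.
- If $R=1$, it acts as $\Lambda\otimes\Lambda$. Put $\lambda=10$.

Then $L\succeq0$, and its nonzero eigenvalues are at least $1$. Every bank in $\ker L$ is supported on the boundary of $\Omega$.

Different patterns of $G$ contribute to $U\star G$ on disjoint sets. In squared norm, an impulse contributes $\|u\|^2$, and $\delta_0-\delta_s$ contributes $2\|u\|^2-2\sum_ku_ku_{k+s}$. Summing gives
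$$\|U\star G\|^2=\lambda\|U\|^2-\langle U,LU\rangle.$$
Consequently, whenever $U*V=W$,
$$\lambda\|U\|^2+\|V\|^2-2\langle W,G\rangle=\|V-U\star G\|^2+\langle U,LU\rangle.\tag{4}$$

By rescaling the two layers, the minimum of $\lambda\|U\|^2+\|V\|^2$ at width $C$ is $\sqrt\lambda\,\mathcal R_C(W)$. We have $LU^\circ=0$ and $\|U^\circ\|^2=4\|w\|_1$, so the pair $(U^\circ,U^\circ\star G)$ makes (4) vanish. Hence
$$\langle W_w,G\rangle=4\lambda\|w\|_1,\qquad\mathcal R_\infty(W_w)=8\sqrt\lambda\,\|w\|_1.\tag{5}$$

### B.2 Stability of the rank obstruction

*Proof of Proposition 3.6.* The first claim follows by deleting the zero filters of $U^\circ$. For the second, assume $\mathcal R_C(W_w)<\infty$ and put
$$\beta^2=\sqrt\lambda\,\big(\mathcal R_C(W_w)-\mathcal R_\infty(W_w)\big).$$
Let $(U,V)$ minimize (4) at width $C$ for $W=W_w$. Put $E=V-U\star G$, and write $U=\bar U+B$, where $\bar U$ is the orthogonal projection of $U$ onto $\ker L$. By (4), $\|E\|\le\beta$ and $\|B\|\le\beta$.

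Write $H,\bar H,H^\circ$ for $H_U,H_{\bar U},H_{U^\circ}$. Each column of $\hat U^\circ(\theta)$ has norm at most $4$, and columns with different $q$ use disjoint input channels. Therefore $H^\circ\preceq16mI$.

**Step 1: reading the autocorrelation.** The equation $U*V=W_w$ becomes
$$\sum_s(H^\circ-H)[s]\,G(x-s)=(U*E)(x).$$
Let $x_r$ be the anchor of the impulse in channel $r$. At $x=x_r+s$ with $\|s\|_\infty<2K$, only that impulse contributes to the left side, which equals $(H^\circ-H)[s]e_r$.

Define a $C\times R$ trigonometric polynomial $\Delta$ by $\Delta[t]e_r=E(x_r+t)$ for $t\in(-3K,2K)^2$, with all other coefficients zero. These windows are disjoint, so
$$\|\Delta\|_2\le\beta,\qquad(H^\circ-H)[s]=(\hat U\Delta)[s]\quad\text{for }\|s\|_\infty<2K.\tag{6}$$

**Step 2: controlling spikes of $\hat U$.** Let $\Phi\ge0$ be the Fejér kernel with $\Phi[s]=\prod_{l=1}^2(1-|s_l|/(2K))_+$. Counting the boxes that contain a given pair of points shows that
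$$\Phi*H=(2K)^{-2}\sum_JH_{U|_J}.$$
Here $J$ ranges over all $2K\times2K$ boxes in $\mathbb Z^2$, and $U|_J$ is the restriction of $U$ to $J$. At least $K^2$ boxes contain $\Omega$, so $\Phi*H\succeq H/4$.

Let $\Pi(\theta)$ be the spectral projection of $H(\theta)$ for eigenvalues above $128m$, and put $Y=\Phi*\Pi$. Then $0\preceq Y\preceq I$, and the frequencies of $Y$ satisfy $\|s\|_\infty<2K$. Let $a=\int\operatorname{Tr}(HY)$. We have $\|Y\hat U\|_2^2\le a$, so (6) gives
$$a=\int\operatorname{Tr}(H^\circ Y)-\int\operatorname{Tr}(Y\hat U\Delta)\le16m\int\operatorname{Tr}\Pi+\beta\sqrt a.$$
Hence $a\le32m\int\operatorname{Tr}\Pi+\beta^2$. On the other hand, $a=\int\operatorname{Tr}((\Phi*H)\Pi)\ge\frac14\int\operatorname{Tr}(H\Pi)$. Together these imply
$$\int\operatorname{Tr}(H-128mI)_+\le4\beta^2.$$
Truncate the singular values of $\hat U(\theta)$ at $t=\sqrt{128m}$. Since $(\sigma-t)_+^2\le(\sigma^2-t^2)_+$, we obtain
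$$\hat U=U'+U'',\qquad\sup_\theta\|U'(\theta)\|_{\rm op}\le\sqrt{128m},\qquad\|U''\|_2\le2\beta.\tag{7}$$

**Step 3: a nuclear-norm estimate.** For an $R\times R$ matrix function $F$, define the $\rho m\times\rho m$ matrix
$$\mathcal B(F)_{(p,i),(q,j)}=F[(i,-j)]_{p',q},\qquad p,q\in[\rho],\quad i,j\in[m].$$
It satisfies
$$\|\mathcal B(F)\|_*\le\sqrt{\rho m}\,\|F\|_2,\qquad\|\mathcal B(F)\|_*\le m\int\|F\|_*.\tag{8}$$
The first bound follows from Bessel's inequality. For the second, $\mathcal B(F)$ is the integral of a submatrix of $F(\theta)$ tensored with the rank-one matrix $(e^{-\mathrm i(i\theta_1-j\theta_2)})_{i,j}$, whose nuclear norm is $m$.

Suppose $\|Z\|_2\le\beta$. Apply the first bound in (8) to $U'Z$, and the second to $U''Z$ together with $\|U''Z\|_*\le\|U''\|\|Z\|$. By (7), both $\mathcal B(\hat UZ)$ and $\mathcal B((\hat UZ)^*)$ have nuclear norm at most $m\sqrt{128\rho}\,\beta+2m\beta^2$.

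Now $H-\bar H=\hat U\hat B^*+\hat B\hat U^*-\hat B\hat B^*$, and the last term contributes at most $m\beta^2$. Including the term from (6), we get
$$\|\mathcal B(H^\circ)-\mathcal B(\bar H)\|_*\le34m\sqrt\rho\,\beta+7m\beta^2.\tag{9}$$

**Step 4: the rank bound.** For $i,j\in[m]$, exactly two pairs of boundary points of $\Omega$ have difference $(i,-j)$. Thus every $A\in\ker L$ satisfies
$$H_A[(i,-j)]=A_{(i,0)}A_{(0,j)}^\top+A_{(n,n-j)}A_{(n-i,n)}^\top.$$
For $A=\bar U$, the first term contributes a matrix of rank at most $C$ to $\mathcal B(\bar H)$. If $R=1$, so does the second. If $R\ge2$, the second contributes zero, because input channel $p'$ is supported on $k_2\in\{0,n\}$. In both cases, $\operatorname{rank}\mathcal B(\bar H)\le2C$.

For $A=U^\circ$, the second term vanishes because $n-j>m$. Hence $\mathcal B(H^\circ)=\operatorname{diag}(w)$. By the Eckart–Young–Mirsky theorem, the left side of (9) is at least $\tau=\tau_{2C}(w)$.

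If $\beta\le\sqrt\rho$, then (9) gives $\beta\ge\tau/(41m\sqrt\rho)$. The same holds if $\beta>\sqrt\rho$, because $\tau\le\rho m$. Using (5), $\lambda\le10$ and $\|w\|_1\le\rho m$, we conclude that
$$\frac{\mathcal R_C(W_w)}{\mathcal R_\infty(W_w)}-1=\frac{\beta^2}{8\lambda\|w\|_1}\ge\frac{\tau^2}{80\cdot41^2\,\rho^2m^3}.$$
Since $80\cdot41^2<2\cdot10^5$, the proposition follows. ∎

### B.3 Higher dimensions

Given a two-dimensional $W$, let $\tilde W(x,x')=W(x)$ for $x'\in\mathbb Z_D^{d-2}$. From a representation $(\tilde U,\tilde V)$ of $\tilde W$, form $U$ by summing over the extra coordinates and $V$ by averaging over them. Then $U*V=W$, and
$$\|U\|\le K^{(d-2)/2}\|\tilde U\|,\qquad\|V\|\le D^{-(d-2)/2}\|\tilde V\|.$$
Every representation of $W$ arises in this way with equality, by taking $\tilde U$ and $\tilde V$ constant in the extra coordinates. Thus $\mathcal R_C(\tilde W)=(D/K)^{(d-2)/2}\mathcal R_C(W)$ for every $C$. The ratio is unchanged, which proves Theorem 3.1(b) for all $d\ge2$. ∎

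## C Proof for Margins and Hardness

### C.1 Encoding a polytope by a dataset

**Lemma C.1.** *Let $\mathcal P$ be a nonempty polytope in a hyperplane $\{W:\langle W,X_0\rangle=1\}$, and let $\varepsilon>0$. There is a dataset $\mathcal S$ with $\mathcal P\subseteq\mathcal F(\mathcal S)$ such that every element of $\mathcal F(\mathcal S)$ has the form $s(W'+E)$, where $s\ge1$, $W'\in\mathcal P$ and $\|E\|\le\varepsilon$. Given rational $X_0$, $\varepsilon$ and rational inequalities for $\mathcal P$, the dataset is computable in polynomial time.*

*Proof.* Use the hyperplane equation to write the inequalities as $\langle W,N_j\rangle\ge0$. Give the label $+1$ to the points $X_0$ and $X_0+MN_j$, where $M>0$. Then $\mathcal P\subseteq\mathcal F(\mathcal S)$.

If $W\in\mathcal F(\mathcal S)$, then $s=\langle W,X_0\rangle\ge1$ and $\langle W/s,N_j\rangle\ge-1/M$. Hoffman's (1952) error bound says that the distance to a nonempty polyhedron is at most $h$ times the largest constraint violation, where $h$ depends only on the constraint matrix. For rational data, $h$ is at most exponential in a fixed polynomial of the encoding length (Schrijver, 1986, Chapter 10). It suffices to take $M\ge h/\varepsilon$. ∎

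*Proof of Corollary 3.2.* The upper bound follows from (2). For the converse, fix $W\ne0$ and apply Lemma C.1 to $\mathcal P=\{W\}$, with $X_0=W/\|W\|^2$. Then $1/\gamma_\infty\le\mathcal R_\infty(W)$ and $1/\gamma_C\ge\min_{\|E\|\le\varepsilon}\mathcal R_C(W+E)$. By lower semicontinuity, the last expression tends to $\mathcal R_C(W)$ as $\varepsilon\to0$. ∎

### C.2 The reduction

We use the following form of Label Cover hardness (Arora et al., 1998; Raz, 1998). There is a fixed finite alphabet $\Sigma$, with $|\Sigma|\ge3$, such that the following problem is NP-hard. Given a regular graph with a relation in $\Sigma\times\Sigma$ on each edge, distinguish between two cases:

- *Yes:* some labeling of the vertices satisfies every edge.
- *No:* every labeling satisfies at most a $10^{-4}$ fraction of the edges.

The usual biregular version (Feige, 1998) becomes regular after duplicating vertices to equalize the two sides, which preserves the optimum.

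*Proof of Theorem 4.1.* Let the graph have $N$ vertices. Choose integers $t,R$ with $C=Nt\ge2R$. For fixed $R$, take $t=2R$. For a fixed ratio $C/R=t$, take $R=N$. Use the construction of Section 3.3 with
$$m=\lceil|\Sigma|C/\rho\rceil,\qquad K=2m+2,\qquad D=15K\lceil\sqrt R\rceil.$$

Call a family $p=(p_v)$ of probability distributions on $\Sigma$ *consistent* if
$$p_u(S)\le p_v(\mathcal N_{uv}(S))\quad\text{for every edge }uv\text{ and every }S\subseteq\Sigma,$$
where $\mathcal N_{uv}(S)$ is the set of labels of $v$ compatible with some label in $S$. If no consistent family exists, linear programming detects a No instance. So assume that one exists.

Assign $t$ separate coordinates of $[\rho]\times[m]$ to each pair $(v,\sigma)$ of a vertex and a label. Let $w(p)$ equal $p_v(\sigma)$ on those coordinates, and zero on all unassigned coordinates. Then $\|w(p)\|_1=C$.

The map $p\mapsto W_{w(p)}$ is linear with integer coefficients. It is injective, since Steps 1 and 4 of Appendix B.2 show that the entries of $w$ occur among those of $W_w$. Hence $\mathcal P=\{W_{w(p)}:p\text{ consistent}\}$ has a rational inequality description computable in polynomial time. By (5), every $W\in\mathcal P$ satisfies
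$$\langle W,G\rangle=4\lambda C,\qquad\mathcal R_\infty(W)=r_0:=8\sqrt\lambda\,C.$$
Apply Lemma C.1 with $X_0=G/(4\lambda C)$ and a constant $\varepsilon$ specified below.

**Yes case.** A satisfying labeling gives a consistent family of point masses. Its vector $w(p)$ has $C$ nonzero entries. Proposition 3.6 and (2) give $1/\gamma_C\le r_0$.

**No case.** We claim that $\tau_{3C}(w(p))\ge C/16$ for every consistent $p$. Suppose not. Select the $3N$ pairs $(v,\sigma)$ with the largest values $p_v(\sigma)$, and let $S_v$ be the labels selected at $v$. Then
$$\sum_v|S_v|=3N,\qquad\sum_v\big(1-p_v(S_v)\big)<N/16.$$
By Markov's inequality, at least $3N/4$ vertices satisfy both $|S_v|\le24$ and $p_v(S_v)>1/2$. By regularity, at least half of the edges join two such vertices.

On such an edge $uv$, both $S_v$ and $\mathcal N_{uv}(S_u)$ have $p_v$-mass above $1/2$, so they intersect. Choosing a uniform label from each nonempty $S_v$ therefore satisfies an expected fraction of at least $1/(2\cdot24^2)>10^{-4}$ of the edges. This contradiction proves the claim.

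We have $2(C+R)\le3C$, $\rho m\le(|\Sigma|+1)C$ and $m\le3(|\Sigma|+1)C/R$. Proposition 3.6, applied at width $C+R$, thus gives a universal rational $c_0>0$ such that
$$\mathcal R_{C+R}(W')\ge r_0(1+2c_0R/C)\quad\text{for all }W'\in\mathcal P.$$
Any array $-E$ can be represented with $R$ additional channels at cost $2\sqrt R\|E\|$, using the identity filter. Take $\varepsilon=c_0$. For $\|E\|\le\varepsilon$, we obtain
$$\mathcal R_C(W'+E)\ge\mathcal R_{C+R}(W')-2\sqrt R\,c_0\ge r_0(1+c_0R/C).$$
By Lemma C.1 and homogeneity, $1/\gamma_C\ge r_0(1+c_0R/C)$.

The reduction has polynomial size. For a sufficiently small universal $c$, an approximation within $1+cR/C$ distinguishes the two cases. ∎
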